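# One Split at a Time: A Short Proof that WL Features and GNNs Separate the Same Planning Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Trevizan and Thiébaux showed that Weisfeiler-Leman (WL) features and graph neural networks (GNNs) on instance learning graphs distinguish the same pairs of planning tasks. Their argument relies on an earlier construction of injective neural encodings of multisets. We give a short, self-contained proof in which no multiset is encoded. Each layer of our network uses one ReLU neuron to split one class of nodes, and layers are added until nothing is left to split. The only tools are the largest element of a finite set and division with remainder. The network has scalar features, integer weights, and at most as many neurons as the two graphs have nodes. We also recover the rest of their expressivity hierarchy, with all separations coming from one family of parity tasks.

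## 1 Introduction

A learned heuristic must give the same value to any two planning tasks with the same features. Feature generators can therefore be compared by the pairs of tasks that they distinguish. Chen, Trevizan and Thiébaux (2024), hereafter CTT, introduced the instance learning graph (ILG) of a task and carried out such a comparison. Their central result, Theorem 4.1, is that WL features and GNNs have equal distinguishing power on ILGs. They also show that both are strictly stronger than Muninn (Ståhlberg, Bonet and Geffner 2022) and incomparable with description logic features (Martín and Geffner 2000).

The substantial half of the equivalence is the construction of a neural network that matches WL. The usual approach is to simulate a whole WL iteration with an injective layer. CTT adapt the construction of Xu et al. (2019), who encode multisets as real numbers and appeal to universal approximation to obtain a network. Morris et al. (2019) keep the features of different colours linearly independent, and Barceló et al. (2022) extend this to labelled edges. Amir et al. (2023) obtain scalar features with analytic activations. The simplest complete proof that we know of is due to Bravo, Kozachinskiy and Rojas (2024). It maintains linear independence over $\mathbb{Q}$, using square roots of primes, zeros of analytic functions and a countability argument. Another route first describes WL colours by graded modal formulas and then compiles the formulas into networks (Barceló et al. 2020). Kuusisto and Lutz (2026) survey the area.

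In this paper, we observe that a layer does not have to simulate a WL iteration. It only has to separate *one* pair of nodes without merging any others. One neuron can do this, and it can happen only finitely often. The construction never refers to WL colours, and it needs no approximation theorem, linear algebra, analysis or logic. Edge labels cause no extra work, since each layer reads only one of them.

The ingredients are classical. Stable labellings are the equitable partitions of Ramana, Scheinerman and Ullman (1994). Refining a partition by one test at a time is standard in algorithms (Cardon and Crochemore 1982; Paige and Tarjan 1987). That one neuron separates two given multisets is an elementary case of the discriminatory property (Cybenko 1989), which Amir et al. use as a step towards injectivity. Bravo et al. also weight a node's own feature by a large integer, and Lin and Jegelka (2018) use one-neuron residual layers for function approximation. Our contribution is to combine these ideas so that the injective encoding is no longer needed.

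The whole proof of the equivalence consists of Lem. 3.2, Lem. 3.3 and the proof of Thm. 4.1. No result from the literature is assumed.

## 2 Background and Notation

**Planning.** A domain fixes finitely many predicates, of arity at most $r$, and action schemas. A task $\Pi$ in the domain has a finite set of objects $\mathcal{O}$ and two sets of ground atoms, the initial state $s_0$ and the goal $G$. We write $h^*(\Pi)$ for the least cost of reaching a state containing $G$, which is $\infty$ if no such state is reachable.

**Graphs.** A graph has a finite node set $V$, a node colouring $c$, and a set of neighbours $N_i(v)$ for each node $v$ and edge label $i\in\{1,\dots,r\}$. For a function $f$ on $V$ and $S\subseteq V$, we write $f[S]$ for the multiset $\{\!\{f(v)\mid v\in S\}\!\}$.

The ILG of a task has node set $\mathcal{O}\cup s_0\cup G$. Each atom $P(o_1,\dots,o_k)$ is joined to $o_i$ by an undirected edge with label $i$, so a repeated argument gives several edges with different labels. Objects have colour $\mathtt{ob}$. An atom with predicate $P$ has colour $(\mathtt{ap},P)$, $(\mathtt{ug},P)$ or $(\mathtt{ag},P)$ according to whether it lies in $s_0\setminus G$, $G\setminus s_0$ or $s_0\cap G$.

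**Message passing.** A *message passing scheme* starts from values $h^0(v)$ that depend only on $c(v)$. For $j=0,\dots,L-1$ it computes

$$h^{j+1}(v)=U_j\bigl(h^j(v),\,h^j[N_1(v)],\dots,h^j[N_r(v)]\bigr),\tag{1}$$

and it outputs a function of $h^0[V],\dots,h^L[V]$. All the functions involved are arbitrary, but they are the same for every input graph.

**The Weisfeiler-Leman algorithm.** The WL colours $c^0=c,c^1,c^2,\dots$ arise from (1) when each $U_j$ is an injective hash into fresh colours. The generator $\mathrm{WLF}_\Phi$ runs this scheme on the ILG and counts the occurrences of each colour in a set $\mathcal{C}$. Its parameters $\Phi$ are the number of iterations $L$ and the set $\mathcal{C}$ of colours seen on some training tasks.

**Graph neural networks.** The generator $\mathrm{GNN}_\Theta$ is a message passing scheme on the ILG whose functions are given by neural networks and aggregators. The parameters $\Theta$ include the depth and the weights. Let $\sigma(x)=\max(x,0)$. We construct only GNNs of the following kind, which we call *splitting networks*. The initial feature of a node is a positive integer naming its colour. Each layer has an edge label $i$ and integer weights $K$ and $b$, and replaces the features $f$ by

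$$f'(v)=K f(v)+\sum_{w\in N_i(v)}\sigma\bigl(f(w)-b\bigr).\tag{2}$$

The output is $\sum_{v}\sigma(f(v)-b)$, for the final features $f$ and one more integer $b$.

Our results hold for every class of GNNs that lies between splitting networks and arbitrary message passing schemes. Sec. 5 shows that the standard layer formats are covered too.

## 3 Stable Labellings for Planning

We compare two graphs, with node sets $V_1$ and $V_2$, by working on their disjoint union $V$. A *labelling* is any function on $V$. We say that $f$ *determines* $g$ if $f(u)=f(v)$ implies $g(u)=g(v)$. Equivalently, $g=\varphi\circ f$ for some map $\varphi$. In that case

$$f[S]=f[T]\ \Longrightarrow\ g[S]=g[T]\qquad\text{for all }S,T\subseteq V.\tag{3}$$

**Definition 3.1.** A labelling $f$ is *stable* if it determines $c$ and each of the maps $v\mapsto f[N_i(v)]$. It is *balanced* if $f[V_1]=f[V_2]$.

The first lemma is the usual induction behind upper bounds for GNNs (Xu et al. 2019; Morris et al. 2019), stated for any stable labelling.

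**Lemma 3.2** (A stable balanced labelling defeats message passing). *If two graphs have a stable balanced labelling, then every message passing scheme gives them the same output.*

*Proof.* Let $f$ be such a labelling. It determines $c$, and hence $h^0$. Suppose that it determines $h^j$, and let $f(u)=f(v)$. Then $h^j(u)=h^j(v)$, and stability together with (3) gives $h^j[N_i(u)]=h^j[N_i(v)]$ for all $i$. By (1), $h^{j+1}(u)=h^{j+1}(v)$. So $f$ determines every $h^j$, and balance together with (3) gives $h^j[V_1]=h^j[V_2]$ for every $j$. ∎

The second lemma is all that we need to know about neurons.

**Lemma 3.3** (One neuron separates two multisets). *For finite multisets of integers $M\neq M'$, there is an integer $b$ with*

$$\sum_{x\in M}\sigma(x-b)\neq\sum_{x\in M'}\sigma(x-b).$$

*Proof.* Let $b+1$ be the largest integer whose multiplicities in $M$ and $M'$ differ. Smaller integers contribute nothing, larger integers contribute equally to both sums, and $b+1$ contributes its multiplicity. ∎

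## 4 Theoretical Results

We now prove the hierarchy of CTT, keeping their numbering for the five statements. In terms of the pairs of tasks distinguished, it reads

$$\mathrm{Muninn}\ \subsetneq\ \mathrm{GNN}\ =\ \mathrm{WLF},\qquad \mathrm{WLF}\not\subseteq\mathrm{DLF},\qquad \mathrm{DLF}\not\subseteq\mathrm{WLF},$$

where DLF stands for description logic features. The equality holds because both WL and a splitting network can keep refining a labelling until it is stable.

**Theorem 4.1** (WLF and GNN separate the same tasks). *Let $\Pi_1,\Pi_2$ be tasks from one domain, whose ILGs have $n$ nodes in total. The following are equivalent.*

- *(a) $\mathrm{WLF}_\Phi(\Pi_1)\neq\mathrm{WLF}_\Phi(\Pi_2)$ for some $\Phi$.*
- *(b) $\mathrm{GNN}_\Theta(\Pi_1)\neq\mathrm{GNN}_\Theta(\Pi_2)$ for some $\Theta$.*
- *(c) No stable labelling of the two ILGs is balanced.*

*The GNN in (b) can be taken to be a splitting network with fewer than $n$ layers.*

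*Proof.* By Lem. 3.2, each of (a) and (b) implies (c).

[(c) ⇒ (a)] Choose $L$ so that $c^L$ takes as many values on $V$ as possible. The colouring $c^{L+1}$ determines $c^L$ and takes no more values, so $c^L$ also determines $c^{L+1}$. As the hash is injective, $c^L$ is stable. By (c), some colour of iteration $L$ occurs a different number of times in the two ILGs. Hence $L$ iterations, with $\mathcal{C}$ collected from $\Pi_1$ and $\Pi_2$, give different features.

[(c) ⇒ (b)] Start with the splitting network that has no layers. Its features $f$ are integers and determine $c$. If $f$ is not stable, there are nodes $u,v$ and a label $i$ with

$$f(u)=f(v)\qquad\text{and}\qquad f[N_i(u)]\neq f[N_i(v)].$$

By Lem. 3.3, there is an integer $b$ such that

$$g(x)=\sum_{w\in N_i(x)}\sigma\bigl(f(w)-b\bigr)$$

satisfies $g(u)\neq g(v)$. Put $K=1+\max_V g$ and append the layer $f'=Kf+g$, which has the form (2). Dividing $f'$ by $K$ gives quotient $f$ and remainder $g$. Thus $f'$ determines $f$, and hence $c$, and it also separates $u$ from $v$.

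Each such layer increases the number of feature values, which is at most $n$. So the features $f$ are stable after fewer than $n$ layers. By (c), $f[V_1]\neq f[V_2]$, and Lem. 3.3 supplies an output neuron that distinguishes the tasks. ∎

This completes the proof of the main theorem. For the rest of the hierarchy we recall the other two generators, with the conventions of CTT.

**Muninn.** Random initialisation is omitted, so all objects start with the same embedding. Goal atoms use separate copies of the predicates. In each round, every state atom and every goal atom reads the embeddings of its arguments and sends one message to each argument position. Each object then updates its embedding from the multiset of messages it receives. The output is a function of the multiset of final embeddings.

The underlying graph, MuG, consists of tagged copies $(v,\tau)$ of the ILG nodes $v$. An object has one copy, tagged $\mathtt{ob}$. An atom has a copy tagged $\mathtt{state}$ if it lies in $s_0$, and a copy tagged $\mathtt{goal}$ if it lies in $G$. A copy is coloured by its tag and its predicate, if any. The $i$-neighbours of $(v,\tau)$ are all copies of the nodes in $N_i(v)$. Muninn is a message passing scheme on MuG with two steps per round. First the atoms record their arguments' embeddings, and then each object takes the $i$-th message from each $i$-neighbour.

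**Description logic features.** We use two properties of their definition. First, they depend on a task only through its objects and the projections of each state relation and each goal relation onto at most two argument positions. Second, for binary predicates $Q$ and $R$, they include the size of the role-value map

$$\{x\in\mathcal{O}\mid \forall y:\ Q(x,y)\in s_0\iff R(x,y)\in G\}.\tag{4}$$

**Parity tasks.** All separations come from the following family, which puts the three examples of CTT into a common form. Let $k\in\{2,3\}$. The domain has two $k$-ary predicates $Q$ and $W$, and one unit-cost action schema that requires $Q(\vec x)$, adds $W(\vec x)$ and deletes nothing. The objects are $0$ and $1$, and a tuple is even or odd according to its sum. For $R\in\{Q,W\}$, the pair $\mathrm{Par}(k,R)$ consists of the tasks $\Pi_1,\Pi_2$ with initial states and common goal

$$s_0^1=\{Q(\vec x)\mid \vec x\text{ even}\},\qquad s_0^2=\{Q(\vec x)\mid \vec x\text{ odd}\},\qquad G=\{R(\vec x)\mid \vec x\text{ even}\}.$$

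**Parity Lemma.** *For each pair $\mathrm{Par}(k,R)$:*

1. *$h^*(\Pi_1)<\infty=h^*(\Pi_2)$;*
2. *Muninn cannot distinguish the tasks;*
3. *WLF can distinguish them if and only if $R=Q$;*
4. *DLF can distinguish them if and only if $k=2$.*

*Proof.* [1] Applying the action to every even tuple solves $\Pi_1$. In $\Pi_2$, every reachable atom has an odd tuple of arguments.

[2] Each of the two MuGs has two objects and $2^{k-1}$ atoms of each of two colours. For every position $i$, each atom has one $i$-neighbour, which is an object, and each object has $2^{k-2}$ $i$-neighbours of each atom colour. So the initial colouring is stable and balanced, and Lem. 3.2 applies.

[3] If $R=W$, the same count applies to the ILGs. If $R=Q$, the colour $(\mathtt{ag},Q)$ occurs for $\Pi_1$ and not for $\Pi_2$.

[4] If $k=2$, the set (4) has size $2$ in $\Pi_1$ and size $0$ in $\Pi_2$. If $k=3$, any values in at most two positions extend to both an even and an odd tuple. The two tasks therefore have the same projections. ∎

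The comparison with Muninn needs no simulation of one network by another, since a stable labelling can be copied from the ILG to MuG.

**Theorem 4.2** (GNN separates strictly more tasks than Muninn). *Any two tasks from one domain that are distinguished by some Muninn model are distinguished by some $\mathrm{GNN}_\Theta$. Some pair is distinguished by a $\mathrm{GNN}_\Theta$ and by no Muninn model.*

*Proof.* [⊇] Suppose that no GNN distinguishes the tasks. By Thm. 4.1, their ILGs have a stable balanced labelling $f$. Label the MuGs by $\tilde f(v,\tau)=(f(v),\tau)$, which determines the MuG colours. For $S\subseteq V$, let $\tilde S$ be the set of copies of nodes in $S$. The value $f(v)$ determines $c(v)$, and hence which copies $v$ has. Therefore $f[S]=f[T]$ implies $\tilde f[\tilde S]=\tilde f[\tilde T]$. Applied to neighbourhoods, this shows that $\tilde f$ is stable. Applied to $V_1$ and $V_2$, it shows that $\tilde f$ is balanced. By Lem. 3.2, no Muninn model distinguishes the tasks.

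[⊋] Take $\mathrm{Par}(2,Q)$ and apply the Parity Lemma and Thm. 4.1. ∎

**Corollary 4.3** (WLF separates strictly more tasks than Muninn). *Thm. 4.2 holds with $\mathrm{WLF}_\Phi$ in place of $\mathrm{GNN}_\Theta$.*

*Proof.* Combine Thms. 4.1 and 4.2. ∎

The last two statements are read off from the Parity Lemma.

**Theorem 4.4** (Neither of WLF and DLF subsumes the other). *Some pair of tasks is distinguished by DLF and by no $\mathrm{WLF}_\Phi$. Some pair is distinguished by a $\mathrm{WLF}_\Phi$ and by no choice of DLF.*

*Proof.* [∃<] Take $\mathrm{Par}(2,W)$. [∃>] Take $\mathrm{Par}(3,Q)$. ∎

CTT state the final corollary with a pair of tasks that depends on the generator. Here one pair serves for all four.

**Corollary 4.5** (None of the four generators determines $h^*$). *There are two tasks from one domain that have different values of $h^*$ but equal features under WLF, GNN, Muninn and DLF, for all parameters.*

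*Proof.* Take $\mathrm{Par}(3,W)$, using Thm. 4.1 for GNNs. ∎

## 5 Discussion

Nothing in this section is needed for the results above. It checks that the short proof does not depend on an unusual choice of architecture.

**Do standard layers suffice?** Yes. Let $f^j$ be the features of our network after $j$ layers, and let $b_j$ be the threshold that the next layer or the output applies to them. Store the pair $x^j=(f^j,\sigma(f^j-b_j))$ at each node. By (2), $f^{j+1}(v)$ is linear in $x^j(v)$ and $\sum_{w\in N_i(v)}x^j(w)$. It is also positive, so $f^{j+1}=\sigma(f^{j+1})$. Hence

$$x^{j+1}(v)=\sigma\Bigl(A_0\,x^j(v)+\sum_{i=1}^r\sum_{w\in N_i(v)}A_i\,x^j(w)+\beta\Bigr)$$

for integer $2\times2$ matrices $A_0,\dots,A_r$ and a bias $\beta$, all depending on $j$. This is a relational convolution (Schlichtkrull et al. 2018) of width two with sum aggregation. The output is obtained by sum pooling.

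The GIN-style layers used by CTT,

$$h'(v)=\sum_{i=1}^r\mathrm{MLP}_i\Bigl((1+\epsilon)h(v)+\sum_{w\in N_i(v)}h(w)\Bigr),$$

also suffice. The neuron $\sigma(x-b)$ is the difference of the strictly increasing maps $x+\sigma(x-b)$ and $x$. So Lem. 3.3 holds with one of these two maps, say $\varphi$, in place of the neuron. The proof of Thm. 4.1 then works with $f'(v)=K\varphi(f(v))+\sum_{w\in N_i(v)}\varphi(f(w))$, where $K$ exceeds every such neighbour sum. To realise this step, store $h=\varphi\circ f$ and take $1+\epsilon=K$. Let $\mathrm{MLP}_i$ be the map $\varphi$ of the next step or of the output, and let the other MLPs be zero.

**Must the network be deeper than WL?** No. If $L$ iterations of WL distinguish the tasks, then so does a GNN with $L$ layers, scalar features and at most $n$ ReLU neurons in total.

To see this, run the construction in $L$ phases. Let $\bar f$ denote the features at the start of a phase. While there are $u,v,i$ with $f(u)=f(v)$ and $\bar f[N_i(u)]\neq\bar f[N_i(v)]$, perform the step $f'=Kf+g$ with $g$ computed from $\bar f$. The steps of a phase combine into one layer

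$$v\mapsto a\bar f(v)+\sum_{i=1}^r\sum_{w\in N_i(v)}m_i(\bar f(w)),$$

where $a$ is an integer and each $m_i$ is a linear combination of the neurons used with label $i$.

At the end of a phase, $f$ determines $\bar f$ and every map $v\mapsto\bar f[N_i(v)]$. By induction and (3), it determines $c^0,\dots,c^j$ after phase $j$. It is therefore not balanced after phase $L$, and Lem. 3.3 gives the output neuron. Every step still increases the number of values, so there are fewer than $n$ steps over all phases.

**What does the proof not give?** The network depends on the pair of tasks, as it may in the theorem of CTT, and its integer weights can be very large. Matching a given number of WL iterations on all graphs with one network is a different statement. It holds for non-polynomial analytic activations (Bravo, Kozachinskiy and Rojas 2024) and fails for ReLU networks of fixed size and depth (Khalife and Basu 2023).

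## 6 Conclusion

We gave an elementary proof that WL features and GNNs distinguish the same planning tasks. Both can refine a labelling until it is stable, and a stable balanced labelling defeats all message passing. For a GNN, each refinement costs one neuron, so an injective encoding of multisets is unnecessary. Stable labellings and one family of parity tasks also yield the comparisons with Muninn and with description logic features.
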